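# A Universal Planar Polynomial System and the Limits of PAC Infinite-Time Safety Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a discrete-time system with known continuous dynamics, a compact safe set, and i.i.d. disturbances drawn from an unknown law on a known compact set. We ask for which laws samples can certify the probability of remaining safe forever. This probability is upper semicontinuous in the law, and we prove a converse. For one explicit planar polynomial system, every upper semicontinuous $[0,1]$-valued function of the law is the safety probability of a suitable initial state, up to a factor arbitrarily close to one, simultaneously for all laws other than point masses. Consequently, in a compact model of such laws with uniformly bounded densities, the possible sets of laws at which certification of a state is incomplete are exactly the meagre $F_\sigma$ sets. In the model of all full-support laws, no sound procedure certifies everything that other sound procedures can. We also give an eight-dimensional polynomial system for which certification fails at *every* full-support law. Most states near its equilibrium are safe with probability close to one. Yet any procedure that is sound for these laws with confidence $1-\delta$ certifies only a Lebesgue null set with probability at least $1-\delta$, whatever the sample size.

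## 1 Introduction

A safety guarantee for a stochastic system is a statement about its disturbance law, which is usually known only through samples. Over a fixed finite horizon this causes no loss in the limit, since enough simulated runs determine the safety probability of a given state to any accuracy. Over an infinite horizon, finite runs reveal failures but need not reveal safety.

Wu, Ong and Xue [1] recently obtained probably approximately correct (PAC) guarantees for the infinite horizon. They assume known dynamics and known disturbance support. They show that a positive safety probability forces the existence of a robust invariant set, and they use samples to certify that such a set is reached. Their procedure is sound. It remains to ask how much of the true safety probability can be recovered, by this procedure or any other. One might hope that polynomial dynamics depend tamely on the law, so that a sufficiently good certificate would fail only at a few critical laws.

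This paper shows that the hope is false, and describes the possible sets of failures. The contributions are the following.

1. **Universality.** Apart from upper semicontinuity, there is essentially no constraint on how infinite-time safety depends on a law that is not a point mass. A forced logistic map in the plane realizes every such dependence up to a factor $e^{\pm\eta}$ (Theorem 1). The target function is encoded in one coordinate of the initial state, which must be specified exactly.

2. **The uncertifiable laws.** For any continuous system and fixed state, one sound procedure converges to the safety probability outside a meagre $F_\sigma$ set of laws. It is optimal when the candidate laws have uniformly bounded densities (Theorem 2). For the planar system, in compact models of this kind without point masses, every meagre $F_\sigma$ set occurs (Corollary 1). In the model of all full-support laws, that system has no optimal procedure (Corollary 2).

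3. **Failure at every full-support law.** For an explicit polynomial system in $\mathbb R^8$, almost all of the volume near the origin is safe with high probability, but no sound procedure certifies positive volume with probability above $\delta$ (Theorem 3). In a seven-dimensional subsystem, a whole ball is safe with high probability for almost every disturbance mean, and certification still fails.

Both systems satisfy the polynomial assumptions of [1] for suitable safe sets. They are specially constructed, and we make no claim about typical dynamics.

### Related Work

**Model-based certification.** When the law is known, infinite-horizon properties can be studied through absorbing sets [2] or barrier certificates [3]. Converse and completeness theorems for certificates appear in [4,5,6]. Our lower bounds concern the information in the samples, so they apply to every kind of certificate.

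**Data-driven certification.** Finite-horizon guarantees under an unknown law are given in [7,8]. The closest work is [1], which also proves upper semicontinuity in the initial state. For finite Markov decision processes, [9,10] rule out uniform sample bounds for infinite-horizon objectives by hiding a rare transition. In our examples the support is known, and no sample size suffices even for one fixed law.

**Testing and simulation.** The connection between testability and the topology of laws is developed in [11,12,13]. Theorem 2 applies Donoho's neighborhood method for one-sided inference [14], and its proof is standard. The new point is that the exceptional sets allowed by this general theory all occur in a planar polynomial system. Theorem 1 is related to Bernoulli factories [15,16] and to power-one tests of weakly compact hypotheses [17]. There, an algorithm or automaton is designed for each target. Here, a fixed polynomial map with one noisy scalar coordinate serves every target. Theorem 3 combines the classical small-divisor phenomenon on a torus [18] with the averaging used in stochastic approximation [19]. Testing whether a mean is rational goes back to Cover [20].

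*Organization.* Section 2 states the problem. Section 3 presents the universal system, and Section 4 derives the limits of certification. Section 5 gives examples and Section 6 concludes. The longer proofs are in the Appendix.

*Notation.* $\mathcal P(\mathbb D)$ is the space of Borel probability measures on a compact set $\mathbb D$, with the weak topology. We write $\langle g,P\rangle=\int g\,\mathrm dP$. Fix a dense sequence $(e_k)_{k\ge1}$ in the unit ball of $C(\mathbb D)$. Then
$$\operatorname{dist}(P,Q)=\sum_{k\ge1}2^{-k}\,|\langle e_k,P\rangle-\langle e_k,Q\rangle|$$
makes $\mathcal P(\mathbb D)$ a compact metric space. A *meagre $F_\sigma$ set* means a countable union of closed nowhere dense sets.

## 2 Preliminaries

*System model.* We study
$$x_{j+1}=f(x_j,d_j),\qquad j\in\mathbb N, \tag{1}$$
where $f:\mathbb R^n\times\mathbb D\to\mathbb R^n$ is continuous, $\mathbb D$ is a compact subset of a Euclidean space, and the $d_j$ are i.i.d. with law $P$. For a compact safe set $\mathbb X$, put
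$$V(x,P)=\Pr[\,x_j\in\mathbb X\text{ for all }j\ge0\mid x_0=x\,].$$

*Certification.* A *model* is a set $\mathcal M\subseteq\mathcal P(\mathbb D)$ of candidate laws. The model of [1] is $\mathcal M_{\rm full}$, the set of laws with support $\mathbb D$.

**Definition 1 (Sound Procedure).** A procedure is a sequence of Borel maps $\mathcal A_M:\mathbb D^M\times\mathbb X\to[0,1]$, whose sample argument we suppress. Fix $\delta\in(0,1)$. The procedure is *sound on $\mathcal M$* if
$$P^M\big[\mathcal A_M(x)\le V(x,P)\text{ for all }x\in\mathbb X\big]\ge1-\delta\qquad\text{for all }P\in\mathcal M,\ M\ge1 .$$

The event here is coanalytic, hence universally measurable. A procedure that returns a set $\mathbb X_s$ with guarantee $1-\epsilon$, as in [1], corresponds to $\mathcal A_M=(1-\epsilon)1_{\mathbb X_s}$. We impose no computational restriction.

**Problem 1.** Determine the laws $P$ at which a sound procedure can produce bounds converging to $V(x,P)$.

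One property of $V$ holds for every system.

**Lemma 1 (Upper Semicontinuity).** *The function $V$ is jointly upper semicontinuous in $(x,P)$.*

*Proof.* The tuples $(x,d_0,\dots,d_{N-1})$ that are safe up to time $N$ form a closed set, and $(x,P)\mapsto\delta_x\otimes P^N$ is weakly continuous. By the portmanteau theorem, the $N$-step safety probability is upper semicontinuous. So is its infimum over $N$, which is $V$. ∎

## 3 Universality of Infinite-Time Safety

This section gives a converse to Lemma 1. The system is
$$z^+=4z^3-3z,\qquad y^+=(1-2zd+d^2)\,y(1-y),\qquad d\in\mathbb D=[\tfrac14,\tfrac13]. \tag{2}$$
The safe set may be any compact set with
$$[-1,1]\times[0,\tfrac4{13}]\ \subseteq\ \mathbb X\ \subseteq\ \mathbb R\times(-\infty,\tfrac7{20}], \tag{3}$$
for instance the ellipse $\{z^2/100+9y^2\le1\}$.

### 3.1 From Periodic Orbits to Statistics

Let $T(z)=4z^3-3z$, so that $T(\cos\theta)=\cos3\theta$. In the coordinate $\theta\in[0,\pi]$, the map $T$ sends each of the intervals
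$$I_{\mathsf L}=[-1,-\tfrac12],\qquad I_{\mathsf C}=[-\tfrac12,\tfrac12],\qquad I_{\mathsf R}=[\tfrac12,1]$$
affinely onto the whole range, with slope $\pm3$. An orbit *follows* a word $w$ over $\{\mathsf L,\mathsf C,\mathsf R\}$ if $z_j\in I_{w_j}$ at each position $j$ of $w$. Every infinite word is followed by exactly one orbit. In particular, a nonempty finite word $u$ determines a periodic point $z_u$ whose orbit follows $uuu\cdots$. Define
$$\ell(z,d)=\log(1-2zd+d^2),\qquad g_u(d)=\sum_{j<|u|}\ell(T^jz_u,d).$$
For example, $g_{\mathsf R}(d)=2\log(1-d)$ and $g_{\mathsf C}(d)=\log(1+d^2)$.

While $y$ is small and $z$ repeats $u$, the variable $\log y$ is nearly a random walk with drift $\langle g_u,P\rangle$ per period. The next lemma says that these drifts approximate every continuous linear statistic of $P$, with either sign.

**Lemma 2 (Density of Periodic Statistics).** *For every $h\in C(\mathbb D)$ and $\gamma>0$, there are a word $u$ and a number $t>0$ with $\|g_u/t-h\|_\infty\le\gamma$.*

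*Proof.* See Appendix A.1. ∎

### 3.2 From Statistics to Safety Probabilities

The factor $1-y$ caps the growth of $y$. A successful test of a statistic returns $y$ to a fixed range, whereas a failed test can leave it so small that the next several tests cannot restore it. The system can therefore check several inequalities on $P$ in conjunction, and leave $\mathbb X$ if all of them hold. Tests with nearly zero drift act as fair coins, which control the probability of leaving. Infinitely many such rounds give the main theorem.

**Theorem 1 (Universality).** *Let $\varphi:\mathcal P(\mathbb D)\to[0,1]$ be upper semicontinuous, and let $\eta>0$. There is $z_0\in[-1,1]$ such that system (2), with any safe set satisfying (3), obeys*
$$e^{-\eta}\varphi(P)\ \le\ V\big((z_0,y_0),P\big)\ \le\ e^{\eta}\varphi(P)$$
*for every $y_0\in[\frac1{10},\frac3{10}]$ and every law $P$ that is not a point mass.*

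*Proof.* See Appendices A.2 and A.3. ∎

Point masses must be excluded because they give $V\in\{0,1\}$. On the remaining laws, Lemma 1 and Theorem 1 identify the uniform closure of $\{V(x,\cdot):x\in\mathbb X\}$ as the set of all upper semicontinuous $[0,1]$-valued functions. Since the error is multiplicative, the zero set of $\varphi$ is reproduced exactly.

## 4 Limits of PAC Infinite-Time Safety Certification

### 4.1 The Best Certifiable Bound

Return to a general system (1) and a model $\mathcal M$. For $P\in\mathcal M$, define the lower semicontinuous envelope
$$V_*(x,P)=\sup_{r>0}\ \inf\{V(x,Q):Q\in\mathcal M,\ \operatorname{dist}(Q,P)<r\}.$$
Let $\widehat P_M$ be the empirical law, and let $r_M=\big(1+\sqrt{2\log(M^2/\delta)}\big)/\sqrt M$. With the convention $\inf\emptyset=1$, put
$$\mathcal A^*_M(x)=\inf\{V(x,Q):Q\in\mathcal M,\ \operatorname{dist}(Q,\widehat P_M)<r_M\}.$$
We say that $\mathcal M$ has *bounded densities* if its members have uniformly bounded densities with respect to one probability measure. Every model on a finite $\mathbb D$ has this property.

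**Theorem 2 (The Certifiable Value).** *For every system (1), the following hold.*

1. *$\mathcal A^*$ is sound on $\mathcal M$. Under each $P\in\mathcal M$, almost surely $\mathcal A^*_M(x)\to V_*(x,P)$ for all $x\in\mathbb X$.*
2. *If $\mathcal M$ has bounded densities, every procedure sound on $\mathcal M$ satisfies $P^M[\mathcal A_M(x)>V_*(x,P)]\le\delta$ for all $x$, $M$ and $P\in\mathcal M$.*
3. *For each $x$, the gap set $\mathcal G(x)=\{P\in\mathcal M:V_*(x,P)<V(x,P)\}$ is a meagre $F_\sigma$ subset of $\mathcal M$.*

*Proof.* See Appendix A.4. ∎

Compact models and the $G_\delta$ set $\mathcal M_{\rm full}$ are Baire spaces. In these models, certification of a fixed state is therefore complete on a dense $G_\delta$ set of laws.

### 4.2 The Exceptional Laws

Universality shows that part 3 of Theorem 2 is the only restriction on the gap set.

**Corollary 1 (Characterization of Gap Sets).** *Consider system (2)–(3) and a compact model $\mathcal M$ with bounded densities and no point masses. A set $\mathcal E\subseteq\mathcal M$ equals $\mathcal G(x)$ for some state $x$ if and only if it is a meagre $F_\sigma$ subset of $\mathcal M$. The state can be chosen so that, for all $P\in\mathcal M$,*
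$$V(x,P)>0\iff P\in\mathcal E,\qquad V_*(x,P)=0 .$$
*If $\mathcal E$ is closed and nowhere dense, one can also require $V(x,P)\ge0.99$ on $\mathcal E$.*

*Proof.* Necessity is part 3 of Theorem 2. Conversely, write $\mathcal E=\bigcup_{j\ge1}\mathcal E_j$ with each $\mathcal E_j$ closed and nowhere dense in $\mathcal M$. The function $\varphi=\sup_j2^{-j}1_{\mathcal E_j}$ is upper semicontinuous on $\mathcal P(\mathbb D)$, so Theorem 1 applies. The set $\mathcal M\setminus\mathcal E$ is dense by Baire's theorem, and hence $V_*=0$. For the last claim, take $\varphi=1_{\mathcal E}$ and $\eta=0.01$. ∎

Without bounded densities there is a further obstruction. Instances that can be certified separately need not be certifiable by one procedure.

**Corollary 2 (No Optimal Procedure).** *For system (2)–(3), there are a state $x$ and a family $\mathcal F\subset\mathcal M_{\rm full}$, with $V(x,P)\ge0.99$ on $\mathcal F$, such that:*

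1. *for each $P\in\mathcal F$, some procedure sound on $\mathcal M_{\rm full}$ has $P^M[\mathcal A_M(x)\ge0.99]\to1$;*
2. *for each procedure sound on $\mathcal M_{\rm full}$, some $P\in\mathcal F$ has $\liminf_M P^M[\mathcal A_M(x)>0]\le\delta$.*

*Proof.* See Appendix A.5. ∎

### 4.3 Failure at Every Full-Support Law

The preceding examples use specially chosen initial states. We now obtain failure on sets of positive volume. Consider the state $x=(t,c,u,v,s)\in\mathbb R^2\times\mathbb C^3\cong\mathbb R^8$ and the system
$$\begin{aligned}
t^+&=t-t^3, & u^+&=u+\mathrm i\,t^2u(1+u), & s^+&=s+t^2uv,\\
c^+&=c, & v^+&=v-\mathrm i\,t^2(d+c)\,v(1+v), & d&\in\mathbb D=[2,3].
\end{aligned}\tag{4}$$
Let $\mathbb B_\rho$ be the closed ball of radius $\rho$ about the origin. The safe set is any compact neighborhood $\mathbb X\subseteq\mathbb B_{1/4}$ of the origin.

Write $\mu(P)$ for the mean of $P$. In the slow time $\sum_j t_j^2$, the variables $u$ and $v$ oscillate with limiting frequencies $1$ and $-\omega$, where $\omega=\mu(P)+c$. The variable $s$ drifts when these frequencies resonate.

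**Lemma 3 (Resonance and Safety).** *There is $\rho_0>0$, depending only on $\mathbb X$, such that the following hold for every law $P$ and every $x=(t,c,u,v,s)\in\mathbb X$.*

1. *If $tuv\ne0$ and $\omega$ is rational, then $V(x,P)=0$.*
2. *If $0<\rho\le\rho_0$, $x\in\mathbb B_\rho$, and $|k-l\omega|\ge\rho^{3/2}/l^2$ for all integers $k,l\ge1$, then $V(x,P)\ge1-\rho$.*

*Proof.* See Appendix A.6. ∎

**Theorem 3 (Safe but Uncertifiable at Every Full-Support Law).** *Consider system (4), and let $0<\rho\le\rho_0$. Let $\mathcal A$ be sound on $\mathcal M_{\rm full}$. For every $P\in\mathcal M_{\rm full}$ and every $M$:*

1. *$V(x,P)\ge1-\rho$ on $\mathbb B_\rho$, except on a fraction at most $C\sqrt\rho$ of its volume, where $C$ is an absolute constant.*
2. *With probability at least $1-\delta$, the set $\{x:\mathcal A_M(x)>0\}$ is Lebesgue null.*

*For the seven-dimensional system obtained by fixing $c=0$, and any procedure for it that is sound on $\mathcal M_{\rm full}$:*

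3. *$V(x,P)\ge1-\rho$ on the entire ball of radius $\rho$, unless $\mu(P)$ lies in a fixed set of measure at most $14\rho^{3/2}$.*
4. *With probability at least $1-\delta$, no state with $tuv\neq0$ receives a positive bound.*

*Parts 2 and 4 need soundness only on a family $(P_\theta)_{0\le\theta<1}$ such that $P_0=P$, $P_\theta\to P$ in total variation as $\theta\to0$, and $\theta\mapsto\mu(P_\theta)$ is $C^1$ with nonzero derivative at $0$.*

*Proof.* See Appendix A.7. ∎

Theorem 3 is consistent with Theorem 2, because the meagre set $\mathcal G(x)$ moves with the coordinate $c$ of the state.

## 5 Illustrative Examples

**Example 1 (One unknown parameter).** In system (2), suppose the law is known to be a normal law of fixed scale truncated to $\mathbb D$. Only its location $\theta\in[\frac14,\frac13]$ is unknown. Choose a closed nowhere dense set of locations occupying $99\%$ of this interval. Corollary 1 gives a state that is safe with probability at least $0.99$ for all these locations. No sound procedure assigns it a positive bound with probability above $\delta$.

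From this state, the probability of safely reaching a robust invariant subset of $\mathbb X$ in finite time is zero throughout the model. Indeed, the laws are mutually absolutely continuous, and $V=0$ for some of them. Thus the decomposition of [1] can lose the entire safety probability, even with the maximal invariant set, an unlimited horizon and a known law.

**Example 2 (Coin flips).** In system (2), let $d=\frac13$ with probability $p\in(0,1)$, and let $d=\frac14$ otherwise. Thomae's function of $p$ equals $1/b$ at a reduced fraction $a/b$ and vanishes at irrationals. It is upper semicontinuous on $[0,1]$, and remains so when extended by zero to the other laws. By Theorem 1, there is a state whose safety probability is positive exactly when $p$ is rational.

## 6 Conclusion

Polynomial dynamics and a known disturbance support do not make infinite-time safety certifiable from samples. Already in the plane, the safety probability can approximate any upper semicontinuous function of a law that is not a point mass. In dimension eight, certification can fail at every full-support law on most of a neighborhood of an equilibrium. These conclusions survive small changes of the safe set, and the failures in Corollary 1 and Theorem 3 occur even in one-parameter models.

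A completeness theorem for data-driven barrier functions must therefore assume more about the dynamics. In both systems above, the disturbance has no effect on an invariant subspace. We leave open which systems with such a subspace admit complete certification.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

If two orbits follow the same word of length $n$, their angles at time $j<n$ differ by at most $\pi3^{-(n-j)}$. Also $|\partial_\theta\ell(\cos\theta,d)|\le\frac{2/3}{4/9}=\frac32$. Hence
$$\sum_{j<n}\max_{d\in\mathbb D}|\ell(z_j,d)-\ell(z'_j,d)|\le\tfrac{3\pi}4<3. \tag{5}$$

Let $\mathcal C$ be the closure of $\{g_u/t\}$ in $C(\mathbb D)$, over all words $u$ and all $t>0$. For $w=u_1^{nk_1}\cdots u_b^{nk_b}$, inequality (5) gives $\|g_w-n\sum_ik_ig_{u_i}\|_\infty\le3b$. Dividing by $n$ and letting $n\to\infty$ shows that $\mathcal C$ is the closed convex cone generated by the $g_u$.

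For $|\zeta|=1$ we have $T(\operatorname{Re}\zeta)=\operatorname{Re}\zeta^3$ and $\ell(\operatorname{Re}\zeta,d)=2\log|1-d\zeta|$. If $3\nmid N$, cubing permutes the roots of $\zeta^N=1$, and also those of $\zeta^N=-1$. Each cycle projects to a periodic orbit of $T$. Since $\prod_{\zeta^N=\pm1}(1-d\zeta)=1\mp d^N$, summing over the cycles gives
$$\log(1-d^N)\in\mathcal C,\qquad\log(1+d^N)\in\mathcal C\qquad(3\nmid N).$$
The uniformly convergent expansion
$$-\log(1-d^N)=\sum_{i\ge0}\log\big(1+d^{2^iN}\big)$$
now shows that $\mathcal C$ contains the closed *linear* span of $\{\log(1-d^N):3\nmid N\}$.

To see that this span is $C(\mathbb D)$, we follow the usual proof of the Müntz–Szász theorem [21, Ch. 15]. Let a finite signed measure $\sigma$ annihilate it. The function
$$F(s)=\int\log(1-d^s)\,\sigma(\mathrm dd)$$
is bounded and holomorphic on $\operatorname{Re}s>\frac12$. It vanishes at all positive integers not divisible by $3$. Their reciprocals have infinite sum, so the Blaschke condition forces $F\equiv0$.

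Write $\sigma_j$ for the $j$-th moment of $\sigma$. Then $\sum_{k\ge1}\sigma_{kN}/k=-F(N)=0$ for every $N\ge1$. Since $\sigma_j=O(3^{-j})$, Möbius inversion is justified and gives $\sigma_N=0$ for all $N\ge1$. Polynomials without constant term are dense in $C(\mathbb D)$ because $0\notin\mathbb D$. Thus $\sigma=0$, and the Hahn–Banach theorem gives $\mathcal C=C(\mathbb D)$. ∎

### A.2 Tests, Coins and Rounds

Put $\beta=\frac4{13}$ and $y_*=1/(32e^3+1)$. For $|z|\le1$ and $0<y\le\frac12$, the multiplier $e^{\ell(z,d)}$ lies in $[\frac49,\frac{16}9]$. Therefore
$$\tfrac29y\le y^+\le\min\{\tfrac{16}9y,\tfrac49\}, \tag{6}$$
and $y$ always remains in $(0,\frac12]$. On $I_{\mathsf C}\cup I_{\mathsf R}$ the multiplier is at most $\frac{13}9$, so the letters $\mathsf C$ and $\mathsf R$ preserve the inequality $y\le\beta$. On $I_{\mathsf R}$ it is at most $\frac{13}{16}$.

A *gate* is a word $v\mathsf C^m$, of length $\Lambda$, together with a *depth* $H>0$. For an orbit following it, with time counted from its start, put $S_j=\sum_{i<j}\ell(z_i,d_i)$. We say that the gate

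- *is regular* if $S_j\le0$ for all $j\le|v|$;
- *accepts* if it is regular and $S_\Lambda\ge\log(1/y_*+2|v|)$;
- *rejects* if $S_\Lambda\le-H$.

The orbit of $z$ is deterministic, so these events depend only on the disturbances drawn during the gate. Every estimate below holds for all orbits following the gate, whatever letters come afterwards.

**Lemma 4 (Effect of a Gate).** *Let $0<y_0\le\frac12$.*

1. *If the gate rejects, then $y_\Lambda\le e^{-H}$.*
2. *If it is regular and $y_0\le\beta$, then $y_j\le\beta$ for all $j\le\Lambda$.*
3. *If it accepts and $y_0\ge y_*$, then $y_\Lambda\ge y_*$.*

*Proof.* Parts 1 and 2 follow from $y_j\le y_0e^{S_j}$ and the fact that $\mathsf C$ preserves $y\le\beta$. For part 3, note that
$$\frac1{y_{j+1}}=e^{-\ell(z_j,d_j)}\Big(\frac1{y_j}+\frac1{1-y_j}\Big)\le e^{-\ell(z_j,d_j)}\Big(\frac1{y_j}+2\Big).$$
Thus $1/y_\Lambda\le e^{-S_\Lambda}/y_0+2\sum_{j<\Lambda}e^{S_j-S_\Lambda}$. For $j\ge|v|$, comparison with the fixed point $z=0$ in (5) gives $S_\Lambda-S_j\ge(\Lambda-j)\log\frac{17}{16}-3$. Hence, for a regular gate,
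$$\frac1{y_\Lambda}\le\Big(\frac1{y_0}+2|v|\Big)e^{-S_\Lambda}+32e^3. \tag{7}$$
This proves part 3. ∎

**Lemma 5 (Tests).** *Let $h\in C(\mathbb D)$ and $\gamma,H,\varepsilon>0$. There is a gate of depth $H$ such that, under every law $P$:*

1. *it is regular with probability at least $1-\varepsilon$;*
2. *it accepts with probability at least $1-\varepsilon$ if $\langle h,P\rangle\ge\gamma$;*
3. *it rejects with probability at least $1-\varepsilon$ if $\langle h,P\rangle\le-\gamma$.*

*Proof.* Choose $K>0$ with $h-Kg_{\mathsf C}\le-\gamma$ on $\mathbb D$. By Lemma 2, choose $u$ and $t$ with $\|g_u/t-(h-Kg_{\mathsf C})\|_\infty\le\gamma/2$. Then $g_u\le-t\gamma/2$. Take
$$v=\mathsf R^{\lceil\sqrt n\rceil}u^n,\qquad m=\lceil Ktn\rceil .$$
On each of the three blocks, replace the orbit by the corresponding periodic orbit. By (5), this changes every $S_j$ by at most $9$.

During the first block, $S_j\le-j\log\frac{16}{13}$. After the replacement, the copies of $u$ contribute i.i.d. bounded increments with mean at most $-t\gamma/2$. By Hoeffding's inequality and a union bound, their partial sums ever exceed $\lambda>0$ with probability at most $c_1e^{-c_2\lambda}$. Here $c_1,c_2>0$ do not depend on $n$ or $P$. An incomplete copy contributes at most $|u|$. So the probability of regularity tends to one as $n\to\infty$, uniformly in $P$.

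Also, uniformly in $P$,
$$\big|\mathrm E S_\Lambda-nt\langle h,P\rangle\big|\le nt\gamma/2+O(\sqrt n),\qquad\operatorname{Var}S_\Lambda=O(n).$$
The thresholds for acceptance and rejection are $O(\log n)$ in absolute value. Chebyshev's inequality gives parts 2 and 3 for large $n$. ∎

**Lemma 6 (Coins).** *Given $\nu,H,\varepsilon>0$, there is $n$ with the following property. Suppose that*
$$m\le14n,\qquad\operatorname{Var}_P(d)\ge\nu,\qquad|n\langle g_{\mathsf R},P\rangle+m\langle g_{\mathsf C},P\rangle|\le61 .$$
*Then the gate $\mathsf R^n\mathsf C^m$ of depth $H$ accepts with probability at least $\frac12-\varepsilon$, and rejects with probability at least $\frac12-\varepsilon$. Under any law, it is always regular.*

*Proof.* Regularity holds because $\ell<0$ on $I_{\mathsf R}$. By (5), $S_\Lambda$ is within $6$ of
$$\sum_{j<n}g_{\mathsf R}(d_j)+\sum_{n\le j<n+m}g_{\mathsf C}(d_j).$$
These summands are independent and bounded by $1$ in absolute value. The mean of their sum is bounded by $61$ in absolute value. Its variance is at least $n\nu$, since $|g'_{\mathsf R}|\ge1$. Both thresholds are $o(\sqrt n)$. By the Berry–Esseen inequality, both probabilities tend to $\frac12$, uniformly over the admissible $m$ and $P$. ∎

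We need two more kinds of words.

*Reset.* Apply (7) with $v$ empty, where $S_\Lambda\ge m\log\frac{17}{16}-3$. Given any positive lower bound on the starting value of $y$, a sufficiently long word $\mathsf C^m$ surely ends with $y\ge y_*$.

*Trigger.* During $\mathsf L^q$, the multiplier is at least $\frac{31}{20}$ except in a bounded number of final steps. This is because $z_j$ is then close to $-1$, where the multiplier is at least $\frac{25}{16}$. At each such step, $y\le\frac7{20}$ implies $y^+\ge\frac{403}{400}y$. We may therefore fix $q$ so that any trajectory starting $\mathsf L^q$ with $y\ge y_*$ has $y>\frac7{20}$ at some time during this word.

A *round* consists of a reset, a finite list of gates, and the trigger. We require the depth of each gate to satisfy
$$e^{-H}(16/9)^{\Lambda'}\le\beta, \tag{8}$$
where $\Lambda'$ bounds the length of the rest of the round. This is arranged by choosing the gates from last to first. If the round begins at time $j$, its reset is chosen for the lower bound $\frac1{10}(\frac29)^j$, which (6) guarantees.

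Lemma 4, (6) and (8) give two implications.

- If all gates accept, then $y>\frac7{20}$ at some time in the round, so the trajectory leaves $\mathbb X$.
- If the round starts with $y\le\beta$, all gates are regular, and some gate rejects, then $y\le\beta$ throughout the round.

Let $p^-(P)$ be a lower bound on the probability that all gates accept. Let $p^+(P)<1$ be an upper bound on the probability that some gate is irregular or no gate rejects. Different rounds use disjoint disturbances. So for a sequence of rounds, possibly padded by letters $\mathsf C$, and for $y_0\in[\frac1{10},\frac3{10}]$,
$$\prod_{\rm rounds}(1-p^+(P))\ \le\ V\big((z_0,y_0),P\big)\ \le\ \exp\Big(-\sum_{\rm rounds}p^-(P)\Big). \tag{9}$$

### A.3 Proof of Theorem 1

**Lemma 7 (Prescribed Failure Rates).** *Let $\psi\ge0$ be continuous on $\mathcal P(\mathbb D)$. Suppose that, for some $\nu>0$, it vanishes whenever $\operatorname{Var}_P(d)<\nu$. For each $\eta'>0$, there is a finite list of rounds such that, for every law $P$,*
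$$\sum p^-(P)\ge\psi(P)-\eta',\qquad-\sum\log(1-p^+(P))\le\psi(P)+\eta' .$$
*These bounds do not depend on the lengths of the resets or on subsequent letters.*

*Proof.* Fix $\varepsilon\in(0,\frac14]$. The order of the following choices matters.

*Step 1: coordinates.* By uniform continuity, choose $h_1,\dots,h_r\in C(\mathbb D)$ and $\rho_1>0$ such that the map $\Pi(P)=(\langle h_i,P\rangle)_{i\le r}$ satisfies
$$\|\Pi(P)-\Pi(Q)\|_\infty\le4\rho_1\ \Longrightarrow\ |\psi(P)-\psi(Q)|\le\varepsilon .$$
Include $g_{\mathsf R}$ and $g_{\mathsf C}$ among the $h_i$. Choose positive integers $J$ and then $k$ with
$$(1+1/J)^r\le1+\varepsilon,\qquad(2J)^r2^{-k}\le\varepsilon .$$

*Step 2: coin lengths.* Each round will have $k$ coins just before its trigger. Choose $\varepsilon_1\in(0,\frac12)$ with $(1-2\varepsilon_1)^k\ge1-\varepsilon$ and $(1+2\varepsilon_1)^k\le1+\varepsilon$. Apply Lemma 6 with tolerance $\varepsilon_1$ to choose $n_k,n_{k-1},\dots,n_1$ in this order. The depth of coin $i$ is set by (8) with $\Lambda'=q+15\sum_{j>i}n_j$. Put $\rho=\min\{\rho_1,1/\max_in_i\}$.

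*Step 3: boxes.* For $c\in(\rho/J)\mathbb Z^r$, define
$$\mathcal I_c=\{P:\|\Pi(P)-c\|_\infty\le\rho\},\qquad\mathcal O_c=\{P:\|\Pi(P)-c\|_\infty<\rho(1+1/J)\}.$$
Every law lies in at least $(2J)^r$ sets $\mathcal I_c$ and in at most $(2J+2)^r$ sets $\mathcal O_c$. Only finitely many $\mathcal O_c$ are nonempty. For these, put
$$N_c=\Big\lfloor2^k(2J)^{-r}\inf_{\mathcal O_c}\psi\Big\rfloor .$$
The list will contain $N_c$ copies of a round associated with $c$.

*Step 4: the round for $c$.* Suppose $N_c>0$. Then every law in $\mathcal O_c$ has variance at least $\nu$. Pick $P_c\in\mathcal O_c$, and let coin $i$ be $\mathsf R^{n_i}\mathsf C^{m_i}$ with
$$m_i=\big\lfloor-n_i\langle g_{\mathsf R},P_c\rangle/\langle g_{\mathsf C},P_c\rangle\big\rfloor .$$
We have $m_i\le14n_i$, because $\log\frac94/\log\frac{17}{16}<14$. For every $P\in\mathcal O_c$,
$$|n_i\langle g_{\mathsf R},P\rangle+m_i\langle g_{\mathsf C},P\rangle|\le1+15n_i\cdot4\rho\le61 .$$
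Thus Lemma 6 applies throughout $\mathcal O_c$.

Before the coins, place $2r$ tests from Lemma 5, one for each of the functions
$$\rho\big(1+\tfrac1{2J}\big)\pm(h_i-c_i).$$
Use $\gamma=\rho/(2J)$, depths satisfying (8), and a tolerance $\varepsilon_2$ with
$$2r\varepsilon_2\le\varepsilon2^{-k},\qquad(2r+1)\varepsilon_2\sum_cN_c\le\varepsilon .$$
On $\mathcal I_c$, all these functions have mean at least $\gamma$. Outside $\mathcal O_c$, one of them has mean at most $-\gamma$. By independence of the gates, we may take
$$p_c^-=(1-\varepsilon)^22^{-k}\,1_{\mathcal I_c},\qquad
p_c^+=\begin{cases}(1+2\varepsilon)2^{-k}&\text{on }\mathcal O_c,\\(2r+1)\varepsilon_2&\text{elsewhere.}\end{cases}$$

*Step 5: summation.* If $P\in\mathcal O_c$, Step 1 gives
$$\psi(P)-2\varepsilon\le(2J)^r2^{-k}N_c\le\psi(P).$$
The counts in Step 3 then give, for every $P$,
$$\sum_cN_cp_c^-(P)\ge(1-\varepsilon)^2(\psi(P)-2\varepsilon),\qquad\sum_cN_cp_c^+(P)\le(1+2\varepsilon)(1+\varepsilon)\psi(P)+\varepsilon .$$
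Each $p_c^+$ is at most $2\varepsilon$, so $-\log(1-p_c^+)\le p_c^+/(1-2\varepsilon)$. Since $\psi$ is bounded, a sufficiently small $\varepsilon$ proves the lemma. ∎

*Proof of Theorem 1.* The function $\Phi=-\log\varphi$ is lower semicontinuous, with values in $[0,\infty]$. Hence there are continuous functions $0=\Phi_0\le\Phi_1\le\cdots$ increasing pointwise to $\Phi$. Put
$$\chi_i(P)=\min\{1,\max\{0,\ i\operatorname{Var}_P(d)-1\}\},\qquad\psi_i=\chi_i\Phi_i-\chi_{i-1}\Phi_{i-1}\quad(i\ge1).$$
Each $\psi_i$ satisfies the hypotheses of Lemma 7. If $P$ is not a point mass, then $\sum_i\psi_i(P)=\Phi(P)$.

Apply Lemma 7 to $\psi_i$ with $\eta'=\eta2^{-i}$. Concatenate the resulting lists, placing one letter $\mathsf C$ after each list so that the word is infinite. Choose the reset lengths in chronological order, and let $z_0$ be the point whose orbit follows this word. Inequality (9) yields
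$$e^{-\Phi(P)-\eta}\le V\big((z_0,y_0),P\big)\le e^{-\Phi(P)+\eta},$$
including the case $\Phi(P)=\infty$. ∎

### A.4 Proof of Theorem 2

*Part 1.* For $a\le1$, the set of samples and states with $\mathcal A^*_M(x)<a$ is a union of open sets indexed by $Q$. So $\mathcal A_M^*$ is Borel.

We have $\mathrm E\operatorname{dist}(\widehat P_M,P)\le M^{-1/2}$, and changing one sample changes this distance by at most $2/M$. McDiarmid's inequality gives
$$P^M[\operatorname{dist}(\widehat P_M,P)\ge r_M]\le\delta/M^2 .$$
This proves soundness. By the Borel–Cantelli lemma, almost surely for all large $M$, the ball defining $\mathcal A^*_M$ contains a neighborhood of $P$ and lies within distance $2r_M$ of $P$. Convergence to $V_*(x,P)$ follows for all $x$ at once.

*Part 2.* Choose $Q_j\to P$ in $\mathcal M$ with $V(x,Q_j)\to V_*(x,P)$. Then $Q_j^M\to P^M$ weakly. If $\lambda$ is the dominating measure, these products have uniformly bounded densities with respect to $\lambda^M$. Continuous functions are dense in $L^1(\lambda^M)$, so the convergence holds on every Borel set.

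For $a>V_*(x,P)$, soundness gives $Q_j^M[\mathcal A_M(x)>a]\le\delta$ for all large $j$. Let $j\to\infty$, and then let $a\downarrow V_*(x,P)$.

*Part 3.* Fix $x$ and omit it from the notation. The function $V-V_*$ is upper semicontinuous on $\mathcal M$, so $\{V-V_*\ge1/j\}$ is closed. Suppose it contains a nonempty open set $U$. Choose $P\in U$ with $V(P)<\inf_UV+1/j$. Since $V_*(P)\ge\inf_UV$, this is a contradiction. The gap set is the union of these sets over $j$. ∎

### A.5 Proof of Corollary 2

Identify a Cantor subset of $\mathbb D$ with the space of pairs $(a,b)$ of infinite binary sequences. Let $\Gamma$ be the compact space of maps from nonempty finite binary words to $\{0,1\}$, with its uniform product measure. For $\gamma\in\Gamma$, put
$$K_\gamma=\{(a,b):b_j=\gamma(a_1\cdots a_j)\text{ for all }j\}.$$
The set $\{(\gamma,d):d\in K_\gamma\}$ is closed, so $Q(K_\gamma)$ is jointly upper semicontinuous in $(\gamma,Q)$. Since $\Gamma$ is compact, the set
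$$\mathcal K=\{Q:Q(K_\gamma)\ge\tfrac12\text{ for some }\gamma\}$$
is closed. Apply Theorem 1 to $1_{\mathcal K}$. It gives a state $x$ such that, among full-support laws, $V(x,\cdot)\ge0.99$ on $\mathcal K$ and $V(x,\cdot)=0$ off $\mathcal K$.

Let $\nu_\gamma$ be the law on $K_\gamma$ under which $a$ consists of independent fair bits. Let $\lambda$ be uniform on $\mathbb D$. The family $\mathcal F$ consists of the laws $P_\gamma=\frac34\nu_\gamma+\frac14\lambda\in\mathcal K$.

*Part 1.* Given $\gamma$, output $0.99$ at $x$ if $e^{-M/32}\le\delta$ and more than $5M/8$ samples lie in $K_\gamma$. Output zero in all other cases and at all other states. This bound can be false only under a law with $Q(K_\gamma)<\frac12$, so Hoeffding's inequality gives soundness. Under $P_\gamma$, the probability of output $0.99$ tends to one.

*Part 2.* Define $P_{\gamma,N}$ like $P_\gamma$, except that in the component $\nu_\gamma$ the bits $b_j$ with $j>N$ are fresh fair bits. Then $P_{\gamma,N}(K_{\gamma'})\le\frac14$ for every $\gamma'$. Thus $V(x,P_{\gamma,N})=0$, and soundness gives $P_{\gamma,N}^M[\mathcal A_M(x)>0]\le\delta$.

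Now draw $\gamma$ uniformly, and compare $M$ samples from $P_\gamma$ with $M$ samples from $P_{\gamma,N}$. Condition on the mixture components and on the sequences $a$. Except with probability at most $M^22^{-N}$, these sequences have distinct prefixes of length $N$. In that case the bits $b_j$ with $j>N$ are fresh fair bits in both experiments, and the two conditional laws agree. Hence
$$\int_\Gamma P_\gamma^M[\mathcal A_M(x)>0]\,\mathrm d\gamma\le\delta+M^22^{-N}.$$
Let $N\to\infty$, and then apply Fatou's lemma in $M$. ∎

### A.6 Proof of Lemma 3

All implied constants in this proof are absolute. Put $h_n=t_n^2$ and $\tau_n=\sum_{j<n}h_j$. The sequence $|t_n|$ decreases to zero. From $h_j-h_{j+1}\ge h_j^2$ and $|t_j|-|t_{j+1}|=h_j^{3/2}$, we get
$$\sum_{j\ge n}h_j^2\le h_n,\qquad\sum_{j\ge0}h_j^{3/2}=|t_0|. \tag{10}$$
If $t_0\ne0$, then $\tau_n\to\infty$, because $t_n=t_0\prod_{j<n}(1-h_j)\to0$.

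The martingale $Y_n=\sum_{j<n}h_j(d_j-\mu(P))$ is bounded in $L^2$, so it converges almost surely. Put $R_n=\sup_{j\ge n}|Y_j-Y_n|$. Doob's inequality, the bound $\operatorname{Var}_P(d)\le\frac14$ and (10) give $\mathrm ER_n^2\le h_n$. Therefore
$$\Xi:=\sum_nh_nR_n\qquad\text{satisfies}\qquad\mathrm E\,\Xi\le|t_0|. \tag{11}$$

Introduce $\xi=u/(1+u)$ and $\zeta=v/(1+v)$. If $u^+=u+\mathrm i\alpha u(1+u)$, then $1+u^+=(1+u)(1+\mathrm i\alpha u)$. For $|u|,|\alpha|\le\frac14$, this gives
$$\xi^+=\xi\Big(1+\frac{\mathrm i\alpha}{1+\mathrm i\alpha u}\Big)=\xi\,e^{\mathrm i\alpha+O(\alpha^2)} .$$
Apply this to $u$ with $\alpha=h_n$, and to $v$ with $\alpha=-h_n(d_n+c)$. Whenever $x_0,\dots,x_{N-1}\in\mathbb X$, we obtain for $n\le N$
$$\xi_n=\xi_0e^{\mathrm i\tau_n+A_n},\qquad\zeta_n=\zeta_0e^{-\mathrm i\omega\tau_n-\mathrm iY_n+B_n}. \tag{12}$$
Here $A_0=B_0=0$, and $A_{n+1}-A_n$ and $B_{n+1}-B_n$ are $O(h_n^2)$. On $\mathbb X$ we have $|\xi|,|\zeta|\le\frac13$ and $uv=\sum_{k,l\ge1}\xi^k\zeta^l$. For amplitudes $\bar\xi,\bar\zeta$ of modulus at most $\frac13$, define
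$$F(\tau)=\sum_{k,l\ge1}\bar\xi^{\,k}\bar\zeta^{\,l}e^{\mathrm i(k-l\omega)\tau}.$$
The bars label the amplitudes and do not denote conjugation.

*Part 1.* Suppose that the trajectory is safe forever and that $Y_n$ converges. By (10) and (12), the limits
$$\bar\xi=\lim_n\xi_ne^{-\mathrm i\tau_n},\qquad\bar\zeta=\lim_n\zeta_ne^{\mathrm i\omega\tau_n}$$
exist and are nonzero. With these amplitudes, $u_nv_n-F(\tau_n)\to0$. Since $F$ is Lipschitz,
$$s_N-s_0=\sum_{n<N}h_nu_nv_n=\int_0^{\tau_N}F(\tau)\,\mathrm d\tau+o(\tau_N).$$
Write $\omega=p/q>0$ in lowest terms. Then $F$ is periodic, with mean
$$\sum_{j\ge1}(\bar\xi^{\,p}\bar\zeta^{\,q})^j=\frac{\bar\xi^{\,p}\bar\zeta^{\,q}}{1-\bar\xi^{\,p}\bar\zeta^{\,q}}\ne0 .$$
Hence $|s_N|\to\infty$, contradicting safety. Thus $V(x,P)=0$.

*Part 2.* By (11), the event $\Xi\le1$ has probability at least $1-\rho$. We show by induction that the trajectory is safe on this event.

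Suppose $x_0,\dots,x_{N-1}\in\mathbb X$. Since $Y_n$ is real, (12) gives $|\xi_n|,|\zeta_n|=O(\rho)$ for $n\le N$. For small $\rho_0$, it follows that $|u_N|,|v_N|=O(\rho)$.

Take $\bar\xi=\xi_Ne^{-\mathrm i\tau_N}$ and $\bar\zeta=\zeta_Ne^{\mathrm i\omega\tau_N}$. By (10) and (12), for $n<N$,
$$|\xi_n-\bar\xi e^{\mathrm i\tau_n}|=O(\rho h_n),\qquad|\zeta_n-\bar\zeta e^{-\mathrm i\omega\tau_n}|=O(\rho(h_n+R_n)).$$
Thus $u_nv_n=F(\tau_n)+O(\rho^2(h_n+R_n))$. Also $F'=O(\rho^2)$. Summing, we get
$$s_N-s_0=\int_0^{\tau_N}F(\tau)\,\mathrm d\tau+O(\rho^2(1+\Xi)).$$
Termwise integration and the hypothesis on $\omega$ give
$$\Big|\int_0^{\tau_N}F\Big|\le\sum_{k,l\ge1}\frac{2|\bar\xi|^k|\bar\zeta|^l}{|k-l\omega|}\le2\rho^{-3/2}\sum_{k,l\ge1}l^2|\bar\xi|^k|\bar\zeta|^l=O(\sqrt\rho).$$
Therefore $|x_N|=O(\sqrt\rho)$, uniformly in $N$. For sufficiently small $\rho_0$ this implies $x_N\in\mathbb X$, which completes the induction. ∎

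### A.7 Proof of Theorem 3

*Parts 1 and 3.* Consider the frequencies $\omega\in[1,4]$ that violate the hypothesis of Lemma 3(2). For each $l$, the violations are covered by at most $4l$ intervals of length $2\rho^{3/2}/l^3$. Their total measure is at most
$$8\rho^{3/2}\sum_{l\ge1}l^{-2}<14\rho^{3/2}.$$
This proves part 3. For fixed $P$, the excluded values of $c$ obey the same bound. Each slice of $\mathbb B_\rho$ with fixed $c$ has seven-dimensional volume $O(\rho^7)$. Dividing by the volume of $\mathbb B_\rho$ proves part 1.

For parts 2 and 4, take a family $(P_\theta)$ as in the statement. One exists in $\mathcal M_{\rm full}$: mix $P$ with the point mass at $3$, giving the latter weight $\theta$. If a Borel set $W$ of samples makes some output bound false for $P_\theta$, soundness gives
$$P^M[W]\le\delta+M\|P_\theta-P\|_{\rm TV}. \tag{13}$$

*Part 4.* There are arbitrarily small $\theta$ with $\mu(P_\theta)$ rational. For these $\theta$, Lemma 3(1) makes every positive bound at a state with $tuv\ne0$ false. The event that such a bound is output is analytic, and (13) extends to it by universal measurability. Let $\theta\to0$.

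*Part 2.* Let $W_0$ be the Borel event that $\{x:\mathcal A_M(x)>0\}$ has positive volume. For a sample in $W_0$, let $Z$ be the set of values $c$ whose slice of this set has positive seven-dimensional volume. By Fubini's theorem, $Z$ has positive measure. By the Lebesgue density theorem, $\mathbb Q-Z$ has full measure in $\mathbb R$.

The map $\theta\mapsto\mu(P_\theta)$ is a $C^1$ diffeomorphism near $0$, on an interval that does not depend on the sample. So for almost every $\theta$ in this interval, some $c\in Z$ makes $\mu(P_\theta)+c$ rational. The corresponding slice contains a state with $tuv\ne0$ and a positive bound. By Lemma 3(1), this bound is false for $P_\theta$.

The condition $\mu(P_\theta)\in\mathbb Q-Z$ is jointly Borel in the sample and $\theta$. By Fubini's theorem again, for almost every small $\theta$ it holds for $P^M$-almost every sample in $W_0$. For these $\theta$, inequality (13) bounds $P^M[W_0]$. Letting $\theta\to0$ gives $P^M[W_0]\le\delta$. ∎
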